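# A Short Martingale Proof That Bag-Level Risk Controls Instance-Contribution Error

Claude

*Autonomous unpublished manuscript*

## Abstract

Multiple instance learning (MIL) models are trained on bag labels, yet they are often asked to explain the role of each instance. Evidence-Context Disentangled MIL (EC-MIL) supports this use with a theorem that bounds the total squared error of instance contributions by the excess bag-level cross-entropy risk. The theorem assumes binary labels, bounded margins, conditionally i.i.d. bags of fixed size, permutation-equivariant contributions with square-integrable errors, and limited sensitivity of those errors to companion instances. We give a shorter, self-contained proof under the same assumptions. When the instances are revealed one at a time, each contribution error is close to its mean plus the corresponding martingale increment of the bag error. These increments are orthogonal, so they cannot cancel. The proof uses only elementary properties of conditional expectation and Taylor's theorem, and it improves the constant. A variant gives the optimal constant and the exact range of the sensitivity parameter in which such a bound holds.

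## 1 Introduction

An additive MIL model writes the margin of a bag as a sum of instance contributions (Javed et al., 2022). Bag labels constrain only this sum, so an accurate prediction can conceal large contribution errors of opposite signs. Any guarantee for the individual contributions must rule out such cancellation.

The authors of EC-MIL obtain such a guarantee for bags of $n$ conditionally i.i.d. instances with equivariant contributions, bounded margins, and a sensitivity parameter $\eta<1$ (Anonymous, 2027, Eqs. (14) and (A38)). Their proof splits every error into a local mean and a contextual residual. It bounds the residuals by the conditional Efron–Stein inequality, and it estimates the sum of local means and the sum of residuals separately. It then compares both the bag error and the instance error with an auxiliary energy, which is finally eliminated. We know of no other proof.

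We instead compare each instance error directly with one orthogonal component of the bag error. Their difference consists of the effect of the companions on that instance's error and the effect of that instance on the companions' errors. One orthogonal expansion bounds both effects and also gives the final inequality. The contributions of this note are:

- We prove the EC-MIL bound under its original assumptions, without a local–residual split, auxiliary energies, or an appeal to Efron–Stein. The argument against cancellation consists of the four displays (5)–(8).
- We remove the factor $1+\eta/n$ from the bound (Theorem 1).
- In an appendix that the main proof does not need, we find the best constant and the largest sensitivity range, with the other assumptions unchanged (Proposition 2).

## 2 Related Work

### 2.1 From Bag-Level to Instance-Level Error

In learning from label proportions, Yu et al. (2014) bound instance-label error by bag-proportion error under additional assumptions. Singh et al. (2024) prove a bag-to-instance generalization bound for regression with random bags. The predictors in these works act on each instance separately. Anonymous (2027) allows contributions to depend on the whole bag and is the closest earlier work. The formulation, the assumptions, and the curvature step in Section 4.2 are taken from that paper. The new part is the treatment of cancellation in Section 4.1.

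### 2.2 Martingale Variance Bounds

Efron and Stein (1981) and Steele (1986) bound a variance from above by the effects of resampling single coordinates. The martingale approach to their inequality is classical (Rhee & Talagrand, 1986; Boucheron et al., 2013, Theorem 3.1). We borrow its decomposition and its one-coordinate estimate, which is the first inequality in (5) and is reproved below. We apply the decomposition to the errors and to their sum simultaneously. This yields the required lower bound on the sum by a diagonal-dominance argument.

## 3 Contribution Errors and Their Increments

### 3.1 Problem Formulation

Let $B=(X_1,\dots,X_n)$ be a bag of fixed size $n\ge2$, generated in an environment $T$. Its label $Y\in\{0,1\}$ satisfies $\mathbb P(Y=1\mid B)=\sigma(z^*(B))$, where $\sigma$ is the sigmoid. The model margin and the true margin decompose as

$$
z_\theta(B)=\sum_i c_{\theta,i}(B),\qquad z^*(B)=\sum_i c_i^*(B),
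$$

and both lie in $[-M,M]$ almost surely, with $0<M<\infty$. In EC-MIL, $c_{\theta,i}$ is a context weight times a difference of evidence scores, but the proof does not use this form. Define the instance errors and the bag error by

$$
\delta_i=c_{\theta,i}(B)-c_i^*(B),\qquad S=\sum_i\delta_i=z_\theta(B)-z^*(B).
$$

We write $\|Z\|=(\mathbb E Z^2)^{1/2}$. The next two assumptions keep their letters from the source. Its Assumption A motivates the architecture and plays no part in the risk bound.

**Assumption B (sampling).** Given $T$, the instances are i.i.d. with law $P_T$. The model and target contributions are permutation equivariant, and $\|\delta_i\|<\infty$.

In particular, neither $m:=\mathbb E[\delta_i\mid T]$ nor $\|\delta_i\|$ depends on $i$.

**Assumption C (sensitivity).** Put $u_i=\mathbb E[\delta_i\mid X_i,T]$. Let $\delta_i^{(j)}$ be the value of $\delta_i$ after $X_j$ is replaced by a fresh draw $X_j'$ from $P_T$. For some $0\le\kappa<(n-1)/n$ and all $i\ne j$,

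$$
\tfrac12\,\mathbb E\big[(\delta_i-\delta_i^{(j)})^2\mid X_i,T\big]\le\frac{\kappa}{(n-1)^2}\,u_i^2 . \tag{1}
$$

Set $\eta=n\kappa/(n-1)<1$ and $\mu_M=\sigma(M)(1-\sigma(M))$. Let $\mathcal R_{\rm CE}(\theta)$ and $\mathcal R^*_{\rm CE}$ be the population cross-entropy risks of $z_\theta$ and $z^*$. The EC-MIL bound to be proved is

$$
\mathbb E\sum_i\delta_i^2\le\frac{2(1+\eta/n)}{\mu_M(1-\sqrt\eta)^2}\big(\mathcal R_{\rm CE}(\theta)-\mathcal R^*_{\rm CE}\big). \tag{2}
$$

### 3.2 Revealing Instances One at a Time

Let $\mathcal F_j$ be the information carried by $T,X_1,\dots,X_j$, so that $\mathcal F_0$ carries only $T$. For a square-integrable function $f$ of $(T,B)$, put $\Delta_jf=\mathbb E[f\mid\mathcal F_j]-\mathbb E[f\mid\mathcal F_{j-1}]$. Telescoping gives

$$
f=\mathbb E[f\mid T]+\sum_{j=1}^n\Delta_jf. \tag{3}
$$

By the tower property, $\Delta_jf$ is orthogonal to every square-integrable $\mathcal F_{j-1}$-measurable variable. Increments with different indices are therefore orthogonal, even when they come from different functions. They are also orthogonal to $m$.

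We will compare $\delta_k$ with

$$
W_k:=m+\Delta_kS. \tag{4}
$$

For orientation, if each $\delta_i$ depends only on its own instance, then $W_k=\delta_k$ exactly.

## 4 Proof of the Risk Bound

### 4.1 Ruling Out Cancellation

**Off-diagonal increments are small.** For $i\ne j$,

$$
\|\Delta_j\delta_i\|^2\le\tfrac12\|\delta_i-\delta_i^{(j)}\|^2\le\frac{\kappa\,\|u_i\|^2}{(n-1)^2}\le\frac{\kappa\,\|\delta_i\|^2}{(n-1)^2}. \tag{5}
$$

For the first inequality, condition $\delta_i-\delta_i^{(j)}$ on $(\mathcal F_j,X_j')$. By conditional independence, the result is $\mathbb E[\delta_i\mid\mathcal F_j]$ minus the same function with $X_j'$ in place of $X_j$. Given $\mathcal F_{j-1}$, these two terms are i.i.d. with mean $\mathbb E[\delta_i\mid\mathcal F_{j-1}]$. Their difference thus has squared norm $2\|\Delta_j\delta_i\|^2$, and conditioning cannot increase the norm. The second inequality is the expectation of (1), and the third is Jensen's inequality.

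**Each error is close to $W_k$.** Expand $\delta_k$ by (3), and expand $\Delta_kS$ by linearity. The terms $m$ and $\Delta_k\delta_k$ occur in both $\delta_k$ and $W_k$, so

$$
\delta_k-W_k=\sum_{j\ne k}\Delta_j\delta_k\;-\;\Delta_k\Big(\sum_{i\ne k}\delta_i\Big). \tag{6}
$$

The right side consists of $n$ increments with distinct indices, which are orthogonal. Apply (5) to each of the first $n-1$, and apply the triangle inequality and (5) to the last. Since all the $\delta_i$ have the same norm,

$$
\|\delta_k-W_k\|^2\le\big[(n-1)+(n-1)^2\big]\frac{\kappa\,\|\delta_k\|^2}{(n-1)^2}=\eta\,\|\delta_k\|^2. \tag{7}
$$

Hence $\|W_k\|\ge(1-\sqrt\eta)\|\delta_k\|$.

**The bag error dominates the $W_k$.** Apply (3) to $S$. Orthogonality, $\mathbb E[S\mid T]=nm$, and $n^2\ge n$ give

$$
\|S\|^2=n^2\|m\|^2+\sum_k\|\Delta_kS\|^2\;\ge\;\sum_k\|W_k\|^2\;\ge\;(1-\sqrt\eta)^2\sum_k\|\delta_k\|^2. \tag{8}
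$$

### 4.2 Passing to Cross-Entropy

Given $B$, the expected loss of a margin $z$ is $Q(z)=\log(1+e^z)-\sigma(z^*)z$. We have $Q'(z^*)=0$, and $Q''=\sigma(1-\sigma)\ge\mu_M$ on $[-M,M]$. Taylor's theorem gives $Q(z_\theta)-Q(z^*)\ge\mu_MS^2/2$, and taking expectations yields

$$
\mathcal R_{\rm CE}(\theta)-\mathcal R^*_{\rm CE}\ge\frac{\mu_M}{2}\|S\|^2. \tag{9}
$$

Together, (8) and (9) prove the following.

**Theorem 1.** *In the setting of Section 3.1, with both margins in $[-M,M]$ and under Assumptions B and C,*

$$
\mathbb E\sum_{i=1}^n\delta_i^2\le\frac{2}{\mu_M(1-\sqrt\eta)^2}\big(\mathcal R_{\rm CE}(\theta)-\mathcal R^*_{\rm CE}\big).
$$

*Since $1+\eta/n\ge1$, the bound (2) follows for every $n\ge2$ and every $0\le\kappa<(n-1)/n$.* ∎

**Implications for EC-MIL.** By (7), the parameter $\eta$ bounds the squared relative distance between an instance's error and the proxy $W_k$ built from the bag error. The proof also uses less than Assumption C. It needs (1) only in expectation, and with $\delta_i^2$ in place of $u_i^2$.

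## 5 Conclusion and Limitations

The EC-MIL risk bound follows from comparing each contribution error with one martingale increment of the bag error. This comparison replaces the separate estimates for local means and residuals, and it gives a smaller constant. The result keeps the restrictions of the original: it concerns population risk, binary labels, bounded margins, and conditionally i.i.d. bags of fixed size. The sensitivity assumption involves the unobserved target contributions, and we do not show that trained models satisfy it.

## A The Optimal Constant

Theorem 1 does not depend on this appendix. Here we keep the setting of Section 3.1, but we assume (1) without the restriction $\kappa<(n-1)/n$. Inequality (5), the first inequality in (8), and (9) remain valid, since none of them used that restriction.

### A.1 A Sharper Bound

Suppose $0\le\kappa<1$, and put $Z_k=m+\Delta_k\delta_k$. Given $T$, the instance $X_k$ is independent of $\mathcal F_{k-1}$. Therefore

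$$
\mathbb E[Z_k\mid X_k,T]=m+u_k-m=u_k,
$$

and so $\|u_k\|\le\|Z_k\|$. By equivariance, $\|u_i\|=\|u_k\|$ for all $i$. Thus (5) gives $\|\Delta_j\delta_i\|\le\sqrt\kappa\,\|Z_k\|/(n-1)$ whenever $i\ne j$. It follows that

$$
\|W_k\|=\Big\|Z_k+\sum_{i\ne k}\Delta_k\delta_i\Big\|\ge(1-\sqrt\kappa)\|Z_k\|,
$$

$$
\|\delta_k\|^2=\|Z_k\|^2+\sum_{j\ne k}\|\Delta_j\delta_k\|^2\le\Big(1+\frac{\kappa}{n-1}\Big)\|Z_k\|^2.
$$

Combining these with $\|S\|^2\ge\sum_k\|W_k\|^2$ and (9), we obtain

$$
\mathbb E\sum_i\delta_i^2\le\frac{2\big(1+\kappa/(n-1)\big)}{\mu_M(1-\sqrt\kappa)^2}\big(\mathcal R_{\rm CE}(\theta)-\mathcal R^*_{\rm CE}\big). \tag{A1}
$$

### A.2 A Matching Example

Fix $0\le\kappa\le1$, $0<L<M$, and $0<a\le(M-L)/n$. Let $T$ be constant, and let the $X_i$ be independent uniform signs. Take the EC-MIL model with uniform weights and constant evidence difference $L$, so that $c_{\theta,i}=L/n$. Define the targets by $c_i^*=L/n-\delta_i$, where

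$$
\delta_i=a\Big(X_i-\frac{\sqrt\kappa}{n-1}\sum_{j\ne i}X_j\Big),
$$

and draw the label with probability $\sigma(z^*)$. Assumption B holds. Since $u_i=aX_i$ and $\tfrac12\mathbb E(X_j-X_j')^2=1$, condition (1) holds with equality. Moreover, $S=a(1-\sqrt\kappa)\sum_iX_i$. Hence $|S|\le an$, both margins lie in $[-M,M]$, and

$$
\|S\|^2=na^2(1-\sqrt\kappa)^2,\qquad \mathbb E\sum_i\delta_i^2=na^2\Big(1+\frac{\kappa}{n-1}\Big).
$$

Suppose first that $\kappa<1$. Both margins are within $an$ of $L$, so by Taylor's theorem the excess risk is $\tfrac12\big(\sigma'(L)+o(1)\big)\|S\|^2$ as $a\to0$. Letting $a\to0$ and then $L\to M$, the ratio of contribution error to excess risk tends to the constant in (A1).

If $\kappa=1$, then $S=0$. The excess risk vanishes, while the contribution error is positive. This example also satisfies (1) for every larger $\kappa$. We have proved the following.

**Proposition 2.** *Assume the setting of Section 3.1, with both margins in $[-M,M]$, Assumption B, and condition (1). For $0\le\kappa<1$, the bound (A1) holds, and its constant is the smallest one that depends only on $n$, $\kappa$, and $M$. For $\kappa\ge1$, no finite constant suffices.* ∎
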